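# INTERIOR POINT ALGORITHMS BELOW $\sqrt n$ FOR $\ell_{1+p}$ ANALOGUES OF $P_*(\kappa)$ LCP, WITH LOWER BOUNDS FOR DETERMINISTIC NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteration bound of Cho and Cho for kernel functions with growth term $t^{1+p}$, $0\le p\le1$, contains the factor $n^{1/(1+p)}$, which would fall below $\sqrt n$ if $p$ could exceed $1$. For every $p\ge1$ we define a matrix class $P_*^p(\kappa)$ and a central path, both classical when $p=1$. For fixed $p$ and $\kappa$, and from a strictly feasible point, a $P_*^p(\kappa)$ linear complementarity problem is solved to accuracy $\epsilon$ in $O(n^{1/(1+p)}\log\frac1\epsilon)$ Newton steps, up to a logarithmic dependence on the starting point. For $\kappa>0$ this power of $n$ is optimal among all deterministic methods that access the matrix only through Newton systems. For $\kappa=0$ we prove the lower bound $\Omega(n^{2/(3p+1)})$ in the same model.

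## 1. Introduction

We study how many Newton systems are needed to solve the linear complementarity problem (LCP)

$$s=Mx+q,\quad xs=0,\quad x\ge0,\quad s\ge0, \tag{1}$$

where $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$.

The polynomial theory of interior point methods (IPMs) for (1) rests on the class $P_*(\kappa)$ of Kojima et al. [10]. Its standard bound is $O((1+\kappa)\sqrt n)$ iterations for each halving of the gap $x^Ts$. Kernel functions ([3], [14]) and wide neighborhoods ([1]) brought large-update methods close to, or down to, the factor $\sqrt n$. The dependence on $\kappa$ was recently improved by E.-Nagy and Végh [6], through rescaling, and by Ma, Végh and Vladu [12], who need $O(n^{9/8}\sqrt{1+\kappa})$ iterations for each halving. Bounds below $\sqrt n$ Newton steps are known for special structures; for example, Vladu [16] obtains $n^{1/3}$ for symmetric M-matrices.

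Cho and Cho [5] used a kernel function with parameters $0\le p\le1$ and $0<r\le1$ and proved the bound

$$O\Big(\frac{1+2\kappa}{r}\,n^{\frac1{1+p}}(\log n)^{1+r}\log\frac{n\mu_0}{\epsilon}\Big). \tag{2}$$

The exponent in (2) improves as $p$ grows, and the range of $p$ ends exactly at $\sqrt n$. We ask whether the formula continues past that point, and whether $1/(1+p)$ measures the true difficulty of a class of problems.

Both answers are positive once the product $xs$ is replaced by an expression of degree $1+p$, in the central path and in the definition of $P_*(\kappa)$ alike. We call the resulting class $P_*^p(\kappa)$. Every P-matrix belongs to it for some $\kappa$. The case $\kappa=0$ says that the Cayley transform of $M$ is nonexpansive in $\ell_{1+p}$. Its strict form is the usual hypothesis for the modulus iteration and for absolute value equations (see [7]). For $p\ge1$ we prove the following.

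* From a strictly feasible point, a full-step IPM needs $O\big(p(1+\kappa)^{2/(1+p)}n^{1/(1+p)}\big)$ iterations, times a logarithm that involves only the accuracy and the starting point (Theorem 4.1).
* From a suitably centered point, a large-update IPM with the kernel function of [5] has the same power of $n$ (Theorem 4.4).
* The equation $t=A|t|+h$ with $\|A\|_{1+p}\le1-\nu$ is solved to relative accuracy $\epsilon$ by $O(p\,n^{1/(1+p)}\log\frac n{\nu\epsilon})$ linear systems, with no starting point given (Corollary 4.2). The usual bound for the fixed point iteration is proportional to $1/\nu$.
* For fixed $p$ and $\kappa>0$, every deterministic method that accesses $M$ only through Newton systems needs $\Omega(n^{1/(1+p)})$ of them to divide the gap by four. For $\kappa=0$ it needs $\Omega(n^{2/(3p+1)})$ (Theorem 5.3).

To our knowledge, the upper bounds are the first below $\sqrt n$ under an $\ell_{1+p}$ condition with $1<p<\infty$. The lower bounds of [2] and [15] restrict where the iterates may go. Ours allow any kernel function, neighborhood, step size or corrector, but they do not cover randomized methods or methods that work with the entries of $M$. For $p=1$ they show that $\sqrt n$ cannot be improved in this model for monotone problems, so a change of matrix class is necessary.

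Several tools come from earlier work. Target following is due to Jansen et al. [8]. Our central path corresponds to the $\ell_{1+p}$ smoothing of the absolute value, which appears in smoothing Newton methods ([9]). The lower bound uses a resisting oracle ([13]; see [11] for matrix-vector queries) and the upper barrier of Batson, Spielman and Srivastava [4].

Section 2 introduces the class and the path, Section 3 analyzes one Newton step, Section 4 gives the iteration bounds, and Section 5 gives the lower bounds.

Throughout, $p\ge1$, $m:=1+p$ and $m':=m/p$, so that $1/m+1/m'=1$. We write $E$ for the identity matrix, $e$ for the vector of ones, $e_j$ for the unit vectors, and $I=\{1,\dots,n\}$. Products, powers and absolute values of vectors are componentwise, and $t^{[a]}:=\operatorname{sgn}(t)|t|^a$. The extreme components of $x$ are $x_{\min}$ and $x_{\max}$. The symbol $\|\cdot\|_m$ denotes the $\ell_m$ norm and the matrix norm that it induces.

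## 2. Preliminaries

We first define the matrix class and the search direction. For real $a,b$ let

$$g(a,b):=\Big|\frac{a+b}2\Big|^m-\Big|\frac{a-b}2\Big|^m .$$

This number has the sign of $ab$, and it equals $ab$ when $p=1$.

**Definition 1.** Let $\kappa\ge0$. A matrix $M$ belongs to $P_*^p(\kappa)$ if, for every $\xi\in\mathbf R^n$, the numbers $g_i:=g(\xi_i,[M\xi]_i)$ satisfy

$$(1+4\kappa)\sum_{g_i\ge0}g_i+\sum_{g_i<0}g_i\ge0. \tag{3}$$

In particular $P_*^1(\kappa)=P_*(\kappa)$.

**Lemma 2.1.** *(i) Every P-matrix belongs to $P_*^p(\kappa)$ for some $\kappa$.*

*(ii) $M\in P_*^p(0)$ if and only if $E+M$ is nonsingular and $\|(E-M)(E+M)^{-1}\|_m\le1$.*

*(iii) If $M\in P_*^p(\kappa)$, then $M+D$ is nonsingular for every positive diagonal matrix $D$.*

*Proof.* (i) For a P-matrix, the first sum in (3) is continuous and positive on the unit sphere, and the second is bounded there.

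(ii) For $\kappa=0$, (3) reads $\|(E-M)\xi\|_m\le\|(E+M)\xi\|_m$. This inequality also shows that $(E+M)\xi=0$ implies $\xi=0$.

(iii) If $M\xi=-D\xi$ and $\xi\ne0$, then all $g_i\le0$ and some $g_i<0$, contrary to (3). □

A pair $(x,s)$ is strictly feasible if $s=Mx+q$ and $x,s>0$. For such a pair put

$$u:=\frac{x+s}2,\qquad t:=\frac{x-s}2,\qquad V:=(u^m-|t|^m)^{1/m}.$$

Positivity of $x$ and $s$ means $u>|t|$. Since $m\ge2$, we have $(u^2-t^2)^{m/2}+|t|^m\le u^m$. Hence

$$u-|t|=\min(x,s)\le\sqrt{xs}\le V. \tag{4}$$

We take $V=\sqrt\mu\,e$, $\mu>0$, as the equation of the central path. For $p=1$ this is $xs=\mu e$.

To change $V$ by a vector $z$ to first order, we solve the Newton system

$$-M\Delta x+\Delta s=0,\qquad (u^p-t^{[p]})\Delta x+(u^p+t^{[p]})\Delta s=2V^pz. \tag{5}$$

It has a unique solution by Lemma 2.1(iii), and it has the same form as the classical Newton system. With $\Delta u=(\Delta x+\Delta s)/2$ and $\Delta t=(\Delta x-\Delta s)/2$, its second equation becomes

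$$u^p\Delta u-t^{[p]}\Delta t=V^pz. \tag{6}$$

In Sections 3 and 4 we assume $M\in P_*^p(\kappa)$ and write

$$K:=\big(8(1+\kappa)\big)^{1/m}.$$

## 3. Properties of the Newton step

In this section we show that a Newton step is controlled by $\|z\|_m$. A uniform change of $V$ has $\ell_m$ norm proportional to $n^{1/m}$, and this is the source of the improved exponent.

**Lemma 3.1.** *For the solution of (5), let $d:=\max\{|z|,\,V|\Delta t|/u\}$. Then $\|d\|_m\le K\|z\|_m$.*

*Proof.* Fix a component and omit its index. Let $w=(V/u)^m\in(0,1]$ and $\sigma=|t/u|^p=(1-w)^{p/m}$. By (6),

$$|\Delta u|\le\sigma|\Delta t|+w^{p/m}|z|.$$

Write $g=g(\Delta x,\Delta s)=|\Delta u|^m-|\Delta t|^m$. Since $\sigma^{m'}+w=1$, Hölder's inequality gives $g\le|z|^m$.

Convexity of the $m$th power gives a second estimate,

$$|\Delta u|^m\le\sigma|\Delta t|^m+\Big(\frac w{1-\sigma}\Big)^p|z|^m .$$

We have $1-\sigma\ge pw/m\ge w/2$ and $(m/p)^p\le3$. Therefore $g\le3|z|^m-\frac12w|\Delta t|^m$.

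Inserting the two estimates in (3), we obtain

$$0\le\sum_ig_i+4\kappa\sum_{g_i\ge0}g_i\le(3+4\kappa)\|z\|_m^m-\tfrac12\|V\Delta t/u\|_m^m .$$

Thus $\|d\|_m^m\le(7+8\kappa)\|z\|_m^m$. □

**Lemma 3.2.** *Let $0\le\zeta<1$, $w=1-\zeta^m$ and $F(\tau)=(1+\zeta^p\tau)^m-|\zeta+\tau|^m$. If $|\tau|\le\frac1{5m}$, then $|F(\tau)-w|\le\frac32m^2w\tau^2$.*

*Proof.* Since $F(0)=w$ and $F'(0)=0$, it is enough to show $|F''|\le3m^2w$. We have

$$\frac{F''(\tau)}{mp}=\zeta^{2p}(1+\zeta^p\tau)^{p-1}-|\zeta+\tau|^{p-1}.$$

Both terms lie in $[0,\exp(1/5)]$, which settles the case $w\ge\frac12$.

If $w<\frac12$, then $\zeta>2^{-1/2}$, and $y=\tau/\zeta$ satisfies $|y|\le0.3/m$. The right side above equals $\zeta^{p-1}(h(1-w)-h(1))$, where $h(\lambda)=\lambda(1+\lambda y)^{p-1}$. For $0\le\lambda\le1$,

$$|h'(\lambda)|=(1+\lambda y)^{p-2}|1+p\lambda y|\le\frac{1.3\exp(0.3)}{0.85}<3 .$$

The mean value theorem finishes this case. □

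**Theorem 3.3.** *Let $(x,s)$ be strictly feasible and suppose $12mK\|z\|_m\le V_{\min}$. Then $(x+\Delta x,s+\Delta s)$ is strictly feasible, and its vector $V_+$ satisfies*

$$\|V_+-V-z\|_m\le\frac{7mK^2\|z\|_m^2}{V_{\min}} .$$

*Proof.* Fix a component. By symmetry assume $t\ge0$. Put

$$\zeta=\frac tu,\qquad w=1-\zeta^m,\qquad a=\frac zV,\qquad b=\frac{\Delta t}u,\qquad \tau=\frac{b-a\zeta}{1+a}.$$

By Lemma 3.1, $|a|,|b|\le d/V\le\frac1{12m}$. Hence $|\tau|\le\frac{2d}{(1+a)V}\le\frac1{5m}$.

Equation (6) says that $\Delta u/u=\zeta^pb+wa$. It follows that

$$u+\Delta u=u(1+a)(1+\zeta^p\tau),\qquad t+\Delta t=u(1+a)(\zeta+\tau).$$

By Lemma 3.2, $|F(\tau)/w-1|\le\frac32m^2\tau^2\le0.06$. So $u+\Delta u>|t+\Delta t|$, and $V_+=(V+z)(F(\tau)/w)^{1/m}$. Consequently

$$|V_+-V-z|\le V(1+a)\frac{1.5\,m\tau^2}{0.94}\le\frac{7md^2}{V}.$$

Now use $\|d^2\|_m\le\|d\|_m^2$ and Lemma 3.1. □

## 4. Complexity results

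We give two algorithms. The first starts from any strictly feasible point and follows a sequence of targets $\bar V$. Let

$$\beta:=\frac1{30mK^2},\qquad \theta_0:=\beta n^{-1/m}.$$

Below, Newton($z$) means solving (5) and taking the full step.

```
Algorithm 1 (full-step method)
Input: a strictly feasible pair (x, s); an accuracy ε > 0.
begin
   V̄ := V;
   while V̄_min < V̄_max do
      λ := min{(1 + θ₀) V̄_min, V̄_max};
      V̄ := max{V̄, λe};   Newton(V̄ − V);
   while V̄_max > ε/2 do
      V̄ := (1 − θ₀) V̄;   Newton(V̄ − V);
end
```

**Theorem 4.1.** *Let $p\ge1$ and $M\in P_*^p(\kappa)$. Let $V^0$ be the vector $V$ of a strictly feasible starting pair, and let $0<\epsilon\le V^0_{\max}$. Algorithm 1 returns a strictly feasible pair with $\sqrt{xs}\le V\le\epsilon e$ after at most*

$$2+240\,(1+p)(1+\kappa)^{\frac2{1+p}}\,n^{\frac1{1+p}}\Big(2\log\frac{V^0_{\max}}{V^0_{\min}}+\log\frac{2V^0_{\max}}{\epsilon}\Big)$$

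*iterations.*

*Proof.* We show by induction that the iterates are strictly feasible and satisfy $\|V-\bar V\|_m\le\beta\bar V_{\min}$. This holds at the start.

Each change of target moves every component by at most $\theta_0\bar V_{\min}$, where $\bar V$ is the old target. So $\|z\|_m\le2\beta\bar V_{\min}$. Both $V_{\min}$ and the least component of the new target are at least $(1-\beta)\bar V_{\min}$. Since $\beta\le1/60$, Theorem 3.3 applies. The distance from the new target after the step is at most

$$\frac{28mK^2\beta^2}{1-\beta}\bar V_{\min}\le\beta(1-\beta)\bar V_{\min},$$

which proves the induction step.

The two loops take at most $\lceil\frac2{\theta_0}\log(V^0_{\max}/V^0_{\min})\rceil$ and $\lceil\frac1{\theta_0}\log(2V^0_{\max}/\epsilon)\rceil$ steps, and $K^2\le8(1+\kappa)^{2/m}$. At the end $V\le(1+\beta)\bar V\le\epsilon e$. □

For strict contractions no starting point has to be supplied.

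**Corollary 4.2.** *Let $p\ge1$, $\|A\|_{1+p}\le1-\nu$ with $0<\nu\le1$, and $0<\epsilon\le\frac12$. Let $t^*$ be the solution of $t=A|t|+h$. A vector $t$ with $\|t-t^*\|_{1+p}\le\epsilon\|h\|_{1+p}$ can be found by solving $O\big(p\,n^{1/(1+p)}\log\frac n{\nu\epsilon}\big)$ linear systems of order $n+1$.*

*Proof.* Scale so that $\|h\|_m=1$. Put $R=(1+n^{1/m})/\nu$ and

$$a=\frac{Ae+h}R,\qquad \hat A=\begin{pmatrix}A&-a\\0&0\end{pmatrix},\qquad \hat h=\begin{pmatrix}h\\0\end{pmatrix}.$$

Then $\|a\|_m\le\nu$ and $\|\hat A\|_m\le1$, and $E+\hat A$ is nonsingular.

In the variables $x=\hat u+\hat t$ and $s=\hat u-\hat t$, the equation $\hat t=\hat A\hat u+\hat h$ is the linear constraint of an LCP with matrix $(E-\hat A)(E+\hat A)^{-1}$. This matrix is in $P_*^p(0)$ by Lemma 2.1(ii). The point $\hat u=(e,R)$, $\hat t=0$ is strictly feasible, with $V^0=(e,R)$.

Run Algorithm 1 with accuracy $\nu\epsilon(n+1)^{-1/m}$. The last component of $\hat t$ is always zero. By (4), its first $n$ components satisfy $\|t-A|t|-h\|_m\le\nu\epsilon$ at the end. The contraction property then gives $\|t-t^*\|_m\le\epsilon$. □

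*Remark 1.* The hypothesis does not imply that $|A|$ has spectral radius below one. If $H$ is a Hadamard matrix, interpolation between $\ell_2$ and $\ell_\infty$ gives $\|n^{-p/m}H\|_m\le1$, whereas $n^{-p/m}|H|$ has spectral radius $n^{1/m}$.

The constants above are uniform in $p$. If $\|A\|_1,\|A\|_\infty\le1-\nu$, the Riesz–Thorin theorem allows $m=\max\{2,\log n\}$, and the bound becomes $O(\log n\log\frac n{\nu\epsilon})$.

We turn to large updates. For $0<r\le1$ we use the kernel function of [5], now with $p\ge1$:

$$\psi(y)=\frac{y^m-1}m+r\big(\exp(y^{-1/r}-1)-1\big),\qquad y>0.$$

We have $\psi'(y)=y^p-b(y)$, where $b(y)=y^{-1/r-1}\exp(y^{-1/r}-1)$. The function $\psi$ is convex with minimum $\psi(1)=0$. Put

$$v=\frac V{\sqrt\mu},\qquad \Psi(v)=\sum_i\psi(v_i),\qquad \delta=\|\nabla\Psi(v)\|_{m'} .$$

For an update parameter $0<\theta<1$, define

$$\Psi_0=\frac{4n}{(1-\theta)^{m/2}},\qquad \Lambda=2+2\log\frac{\Psi_0+2}r,\qquad \alpha=\frac1{28\Lambda^r(mK^2+2\Lambda/r)} .$$

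The search direction is that of steepest descent for $\Psi$ in the $\ell_m$ norm. For $p=1$ it is the direction of [5].

```
Algorithm 2 (large-update method)
Input: a strictly feasible pair and μ = μ₀ with Ψ(v) ≤ 2n; ε > 0.
begin
   while nμ > ε do
      μ := (1 − θ)μ;
      while Ψ(v) > 2n do
         Newton(−α √μ (∇Ψ(v)/δ)^[1/p]);
end
```

**Lemma 4.3.** *If $2n\le\Psi(v)\le\Psi_0$, an inner iteration preserves strict feasibility and decreases $\Psi$ by at least $\frac\alpha{12}\Psi^{p/m}$.*

*Proof.* We first show that $|\psi'(y)|^{m'}\ge(\psi(y)-1)/3$. We may assume $\psi(y)>1$. If $y<1$, then $|\psi'(y)|\ge b(y)-1\ge\psi(y)$. If $y>1$, then $y^m\ge m\psi(y)+1>3$. Hence $\psi'(y)\ge y^p-1\ge0.42y^p$, and $\psi'(y)^{m'}\ge y^m/6\ge\psi(y)/3$. Summing over the components gives

$$\delta\ge(\Psi/6)^{p/m}\ge n^{p/m}/3. \tag{7}$$

Next, $\psi(v_i)\le\Psi_0$ implies $v_i^{-1/r}\le\Lambda/2$. So $v_{\min}\ge(1+r/2)\Lambda^{-r}$.

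The vector $\bar z=-\alpha(\nabla\Psi/\delta)^{[1/p]}$ satisfies $\|\bar z\|_m=\alpha$ and $\nabla\Psi^T\bar z=-\alpha\delta$. Theorem 3.3 shows that the step is strictly feasible, and that $h=v_+-v$ satisfies

$$\|h-\bar z\|_m\le7mK^2\Lambda^r\alpha^2\le\alpha/4 .$$

Thus $\nabla\Psi^Th\le-\frac34\alpha\delta$ and $\|h\|_m\le\frac54\alpha\le\frac r2\Lambda^{-r}$. In particular, the segment from $v_i$ to $v_i+h_i$ lies in $[\Lambda^{-r},\infty)$.

On that half-line, the inequality $\max\{y^p,b(y)\}\le|\psi'(y)|+1$ gives

$$\psi''(y)=\frac{py^p+b(y)\big(1+(1+y^{-1/r})/r\big)}y\le L\big(|\psi'(y)|+1\big),\qquad L:=\Lambda^r\Big(p+\frac{2\Lambda}r\Big).$$

Since $L\alpha\le1/28$, Gronwall's inequality yields $\psi''\le2L(|\psi'(v_i)|+1)$ on the segment. By Taylor's formula, Hölder's inequality and (7),

$$\Psi(v_+)-\Psi(v)\le-\tfrac34\alpha\delta+L(\delta+n^{p/m})\|h\|_m^2\le-\tfrac34\alpha\delta+\tfrac{25}4L\alpha^2\delta\le-\tfrac12\alpha\delta .$$

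A second use of (7) gives the claim. □

**Theorem 4.4.** *Let $p\ge1$, $M\in P_*^p(\kappa)$ and $0<\epsilon<n\mu_0$. From a strictly feasible pair with $\Psi(v)\le2n$, Algorithm 2 returns a strictly feasible pair with $x^Ts\le8\epsilon$. The number of Newton steps is at most*

$$\frac{336\,m\Lambda^r(mK^2+2\Lambda/r)}{\sqrt{1-\theta}}\,(4n)^{\frac1{1+p}}\Big\lceil\frac1\theta\log\frac{n\mu_0}\epsilon\Big\rceil .$$

*Proof.* The barrier term of $\psi$ is decreasing and at least $-1$. Hence $\psi(\gamma y)\le\gamma^m(\psi(y)+2)$ for $\gamma\ge1$, and $\Psi\le\Psi_0$ after each update of $\mu$.

By Lemma 4.3 and the concavity of the $m$th root, each inner iteration lowers $\Psi^{1/m}$ by at least $\alpha/(12m)$. So each update is followed by at most $12m\Psi_0^{1/m}/\alpha$ Newton steps. There are at most $\lceil\theta^{-1}\log(n\mu_0/\epsilon)\rceil$ updates.

At the end $\|v\|_m^m\le m(\Psi+2n)\le4mn$. By (4), $x^Ts\le\mu\|v\|_2^2\le(4m)^{2/m}n\mu\le8\epsilon$. □

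*Remark 2.* For fixed $p$ and $\theta$, the choice $r=1/\log\log n$ gives

$$O\Big(\big((1+\kappa)^{\frac2{1+p}}+\log n\log\log n\big)\,n^{\frac1{1+p}}\log\frac{n\mu_0}\epsilon\Big)$$

iterations. This continues (2) to all $p\ge1$.

## 5. Lower bounds

In this section we show that the exponent $1/(1+p)$ cannot be lowered when $\kappa>0$. We take $q=e-Me$, so that $x=s=e$ lies on the central path and has gap $n$.

**Definition 2.** A *deterministic Newton method* is given $n,p,\kappa$ and $q$, and has access to a P-matrix $M$ only through queries. A query consists of vectors $h_1,h_2$ and nonnegative diagonal matrices $D_1,D_2$ with $D_1+D_2$ nonsingular. Its answer is the exact solution of

$$-M\Delta x+\Delta s=h_1,\qquad D_1\Delta x+D_2\Delta s=h_2. \tag{8}$$

Each query, and the output $x$, may be any function of the input and the earlier answers. The method *succeeds* if $x\ge0$, $s=Mx+q\ge0$ and $x^Ts\le n/4$.

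This model includes products with $M$, Algorithms 1 and 2, and the generic algorithm of [5] with any kernel function and deterministic line search.

We shall construct $A$ and set $M=(E-A)(E+A)^{-1}$. Replace $\Delta s$ by $\Delta s-h_1$, and pass to the half-sum $u$ and half-difference $t$ of the increments. Then (8) takes the form

$$t=Au,\qquad u=\sigma t+c, \tag{9}$$

where $\sigma\in[-1,1]^n$ and $c\in\mathbf R^n$ are determined by the query.

The matrix $A$ will pass a signal along a chain of pairs of coordinates, and each query will reach only one new pair. The following form of the barrier argument of [4] is used to choose the pairs.

**Lemma 5.1.** *In each of at most $T$ rounds, a finite family of vectors $y_j$ is offered in a fixed space of dimension at least $T$. Suppose that $\sum_jy_jy_j^T$ always has rank at most $T$ and spectral norm at most $\gamma$. In each round we can forbid at most $n/8$ indices so that, whichever other vector is picked, the sum $B$ of $yy^T$ over the picked vectors always satisfies $\|B\|_2\le32\gamma T/n$.*

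*Proof.* Assume $\gamma=1$ and put $\eta=16/n$. Let $\Phi_\ell(B)=\sum_{i=1}^T(\ell-\lambda_i)^{-1}$, where the $\lambda_i$ are the $T$ largest eigenvalues of $B$. We maintain $\|B\|_2<\ell$ and $\Phi_\ell(B)\le1/\eta$, starting from $B=0$ and $\ell=T\eta$.

In a round, put $\ell'=\ell+\eta$, $R=(\ell'E-B)^{-1}$ and

$$\Delta=\Phi_\ell(B)-\Phi_{\ell'}(B)\ge\eta\sum_{i=1}^T(\ell'-\lambda_i)^{-2}.$$

Let $U_j=y_j^TR^2y_j/\Delta+y_j^TRy_j$. Ky Fan's inequality gives $\sum_jU_j\le2/\eta=n/8$. Forbid the indices with $U_j\ge1$.

For any other index, $y_j^TRy_j<1$, so $\|B+y_jy_j^T\|_2<\ell'$. By the Sherman–Morrison formula, the trace of the resolvent increases by $y_j^TR^2y_j/(1-y_j^TRy_j)\le\Delta$. On matrices of rank at most $T$, this trace differs from $\Phi_{\ell'}$ by a constant. So the invariant holds with $\ell'$ in place of $\ell$. After $T$ rounds, $\ell=2T\eta$. □

**The construction.** Fix a method that makes $N-1$ queries. Put in front of them the query $\Delta x=e$, which determines $q$. Denote the $N$ queries, in the form (9), by $(\sigma^k,c^k)$, so that $c^1=e$. Set

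$$T=2N+2,\qquad \lambda=\frac{32T}n,\qquad \rho=1-\frac1{10T},$$

and assume

$$1000\,mT^2\le n. \tag{10}$$

Start with $F_1=I$, $f_0=64Te/n$ and $b_0=-f_0$. Stage $k\le N$ receives the $k$th query and has four steps.

1. Let $\Pi_k$ be the orthogonal projection onto the span of $c^1,\dots,c^k$, after their components outside $F_k$ have been set to zero. For $j\in F_k$ put $y_j=\Pi_ke_j$. An index chosen earlier keeps the vector it had when it was chosen. Let $\hat y_j\in\mathbf R^T$ list the numbers $[y_i]_j$, for the indices $i$ chosen at earlier stages in their order of choice, padded with zeros.

2. Choose two distinct indices of $F_k$, one after the other. Avoid those forbidden by Lemma 5.1 for the family $y_j$ with $\gamma=1$, and for the family $\hat y_j$ with $\gamma=\lambda$. The conclusion of the lemma for the first family supplies its hypothesis for the second. Call the pair $P_k$, and put $F_{k+1}=F_k\setminus P_k$.

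3. Choose $a_k$ supported on $P_k$, with $\|a_k\|_m=1$, such that $\bar b_k:=|a_k|^p$ satisfies $\bar b_k^T(\sigma^ka_k)=0$. This is possible because the left side is an odd continuous function of $a_k$. Note that $\|\bar b_k\|_2\le\|\bar b_k\|_{m'}=1$ and $\bar b_k^T|a_k|=1$.

4. The $P_k\times P_k$ block of $\Pi_k$ is the Gram matrix of the two chosen vectors $y_j$, so its norm is at most $\lambda\le\frac12$. Hence there is $\phi_k$ supported on $P_k$, with $\|\phi_k\|_2\le2$, such that $b_k:=(E-\Pi_k)\phi_k$ agrees with $\bar b_k$ on $P_k$. Write $b_k=\bar b_k-f_k$. Then $f_k$ is the restriction of $\Pi_k\phi_k$ to $F_{k+1}$.

At every choice at least $3n/4-T\ge n/4+2$ indices are allowed. The vector $b_k$ is supported on $F_k$, and

$$b_k^Tc^l=0\quad(l\le k),\qquad b_k^T(\sigma^ka_k)=0. \tag{11}$$

We answer the $k$th query by solving (9) for the matrix

$$A_k:=\rho\sum_{l=1}^ka_lb_{l-1}^T .$$

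Lemma 5.2 will show that this system has a unique solution.

Stage $N+1$ takes place after the method has output $x$. Take $\Pi_{N+1}=0$ and choose $P_{N+1}=\{j,j'\}$ as in steps 1 and 2, each time picking an allowed index with the smallest component of $x$. Put $a_{N+1}=2^{-1/m}(e_j-e_{j'})$ and $A:=A_{N+1}$.

After any stage $k$, split a vector $u$ into its part $u_C$ on $P_1\cup\dots\cup P_k$ and the remaining part $u_O$. The matrix with the chosen $y_j$ as rows has spectral norm at most $\sqrt\lambda$. The matrix with the chosen $\hat y_j$ as columns has spectral norm at most $\lambda$. Since $\|\phi_l\|_2\le2$, it follows that

$$\Big(\sum_{1\le l<k}|f_l^Tu|^2\Big)^{1/2}\le2\sqrt\lambda\,\|u_O\|_2+2\lambda\|u_C\|_2 . \tag{12}$$

The sum has at most $T/2$ terms, so

$$\sum_{1\le l<k}|f_l^Tu|\le\frac{8T}{\sqrt n}\|u_O\|_2+\frac{46T^{3/2}}n\|u_C\|_2 . \tag{13}$$

**Lemma 5.2.** *Assume (10), and let $G=90mTn^{-1/m}$.*

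*(i) For each $A_k$, every system (9) has a unique solution.*

*(ii) $M=(E-A)(E+A)^{-1}$ is a P-matrix, and $M\in P_*^p(\kappa)$ whenever $(1+G)^m\le1+4\kappa$.*

*(iii) All the answers given are correct for $A$.*

*Proof.* Let $u$ be arbitrary and write $t=A_ku=\sum_{l\le k}w_la_l$. Put

$$W=\max_l|w_l|,\qquad \Gamma=\sum_{0\le l<k}|f_l^Tu|,\qquad Q^m=\sum_i\max\{|u_i|^m-|t_i|^m,0\}.$$

Let $U_l$ be the $\ell_m$ norm of $u$ on $P_l$, with $U_0=0$. Hölder's inequality gives $|w_{l+1}|\le U_l+|f_l^Tu|$. Hence

$$|w_{l+1}|^m-U_l^m\le mW^p|f_l^Tu|.$$

Summing until the index at which $W$ is attained gives $W^m\le Q^m+mW^p\Gamma$, and therefore $W\le Q+m\Gamma$. Summing over all $l$ gives

$$\|t\|_m^m-\|u\|_m^m\le mW^p\Gamma. \tag{14}$$

Since $t_O=0$, we have $\|u_O\|_2\le n^{1/2-1/m}Q$. Also $\|u_C\|_2\le\sqrt T(W+Q)$. Adding the term of $f_0$ to (13), and then using (10), we find

$$\Gamma\le72Tn^{-1/m}Q+\frac{110T^2}n(2Q+m\Gamma)\le77Tn^{-1/m}Q+0.11\,\Gamma .$$

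Thus

$$m\Gamma\le GQ,\qquad W\le(1+G)Q. \tag{15}$$

In particular, $Q=0$ forces $t=0$ and then $u=0$.

(i) A solution of (9) with $c=0$ has $Q=0$, so it vanishes.

(ii) By (i), $E+A$ is nonsingular. The pairs $(\xi,M\xi)$ are exactly the pairs $(u+t,u-t)$ with $t=Au$, and for them $g_i=|u_i|^m-|t_i|^m$. If $\xi\ne0$, then $Q>0$, so some $\xi_i[M\xi]_i$ is positive. Hence $M$ is a P-matrix. By (14) and (15),

$$\sum_ig_i\ge-G(1+G)^pQ^m\ge-\big((1+G)^m-1\big)\sum_{g_i\ge0}g_i ,$$

which gives (3).

(iii) Let $(u,t)$ be the $k$th answer. The vector $t$ vanishes on $F_{k+1}$ and is a multiple of $a_k$ on $P_k$. Since $u=\sigma^kt+c^k$, (11) gives $b_l^Tu=0$ for $k\le l\le N$. Therefore $Au=A_ku$. □

**Theorem 5.3.** *Let $p\ge1$. Consider a deterministic Newton method that makes at most $J$ queries, and put $T=2J+4$.*

*(i) If $\kappa>0$ and*

$$T\le\min\Big\{\sqrt{\frac n{1000(1+p)}},\ \ \frac{(1+4\kappa)^{\frac1{1+p}}-1}{90(1+p)}\;n^{\frac1{1+p}}\Big\},$$

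*then the method fails on some P-matrix $M\in P_*^p(\kappa)$ with $q=e-Me$.*

*(ii) If $T\le\frac1{2000}n^{2/(3p+1)}$, then it fails on some P-matrix $M\in P_*^p(0)$ with $q=e-Me$.*

*Proof.* Pad the method to exactly $J$ queries and apply the construction with $N=J+1$. Condition (10) holds in both cases; in case (ii) it follows from $n\ge(2000T)^m$. By Lemma 5.2(iii), the method run on the final matrix $M$ outputs the vector $x$ used in stage $N+1$.

*The method fails.* Suppose that it succeeds, and let $u=(x+s)/2$ and $t=(x-s)/2$. Since $q=e-Me$,

$$t=A(u-e)=\sum_{l=1}^{N+1}w_la_l .$$

By (4), $u=|t|+y$ with $y\ge0$ and $\|y\|_2\le\sqrt n/2$. Put $W=\max_l|w_l|$. Then $e^Tu\le n/2+TW$, and (10) gives

$$w_1=64\rho T\Big(1-\frac{e^Tu}n\Big)\ge31T-\frac W{30}.$$

Hence $W\ge30T$.

For $l\ge1$ we have $b_l^Te=0$ by (11), and $\bar b_l^Tu\ge\bar b_l^T|t|=|w_l|$. Therefore $w_{l+1}\ge\rho|w_l|-|f_l^Tu|$. Moreover $\|u_O\|_2\le\sqrt n/2$ and $\|u_C\|_2\le\sqrt TW+\sqrt n/2$. So (13) gives $\sum_{l\ge1}|f_l^Tu|\le5T+W/40$. As $\rho^N\ge0.95$,

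$$|w_{N+1}|\ge0.95W-5T-W/40\ge22T .$$

At one of the two indices $j\in P_{N+1}$ we have $t_j>0$, and there $x_j\ge2t_j\ge|w_{N+1}|>1$.

On the other hand, at least $n/4$ of the indices that were allowed when $j$ was chosen belong to no pair. At these indices $t_i=0$, so $x_i^2=x_is_i$. Since $x^Ts\le n/4$, one of them has $x_i\le1$. This contradicts the choice of $j$.

*The matrix is in the stated class.* In case (i) this is Lemma 5.2(ii).

In case (ii), put $\omega=T^{3/2-1/m}n^{-1/m}$. Then $\omega\le1/2000$ and $T/\sqrt n\le Tn^{-1/m}\le\omega$. For an arbitrary vector $u$, let $X=\|u_C\|_m$ and $Y=\|u_O\|_m$. By (12) and Hölder's inequality,

$$\Big(\sum_{l\ge1}|b_l^Tu|^m\Big)^{1/m}\le\Big(1+\frac{64\omega}T\Big)X+12\omega T^{-1/m'}Y\le\exp\Big(\frac{88\omega}T\Big)\Big(X^m+\frac{Y^m}2\Big)^{1/m}.$$

Also $|b_0^Tu|\le64\omega(Y+T^{-1/m}X)$, so $|b_0^Tu|^m\le128\omega(Y^m+X^m/T)$. Adding the $m$th powers gives

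$$\|A\|_m\le\rho\exp(152\omega/T)<1 .$$

Thus $M\in P_*^p(0)$ by Lemma 2.1(ii). □

**Corollary 5.4.** *Fix $p\ge1$ and $\kappa>0$, and consider LCPs with a P-matrix $M\in P_*^p(\kappa)$ and $q=e-Me$. The least number of queries with which a deterministic Newton method can always reduce the gap from $n$ to $n/4$ is $\Theta(n^{1/(1+p)})$.*

*Proof.* Combine Theorem 5.3(i) with Theorem 4.1 for $V^0=e$ and $\epsilon=\frac12$. □

*Remark 3.* The matching statement concerns the power of $n$. We have not shown that the dependence on $\kappa$ or on $\epsilon$ in Theorem 4.1 is optimal. For $\kappa=0$ the exponents $2/(3p+1)$ and $1/(1+p)$ agree at $p=1$ and differ for $p>1$.
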